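\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A Rounding Proof of Convergence for Stochastic Search\\ with an Observable State Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the main theorem of Hannah, Powell and Blei on convex stochastic search with a state variable. The theorem says that minimizers of weighted sample objectives converge almost surely when the objectives converge pointwise and the true optimum is unique. Existing proofs first upgrade pointwise convergence to uniform convergence or to epiconvergence. We replace that step with one inequality, obtained by rounding the coordinates of a decision. The proof uses only the definition of convexity, the Bolzano--Weierstrass theorem and Fatou's lemma. As printed, the theorem allows any convex decision set, and in that generality it is false. We identify the missing condition, which is automatic for closed sets and for open sets, and show that it is necessary. The proof therefore covers every decision set and optimum for which the statement is valid.
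\end{abstract}

\section{Introduction}\label{sec:intro}

In stochastic search with a state variable, a decision maker sees a state $S=s$ and then picks a decision before a random outcome $Z$ is revealed. The goal is to solve
\begin{equation}\label{eq:problem}
\min_{x\in\X}\,F(x|s),\qquad F(x|s)=\E\left[F(x,s,Z)\mid S=s\right],
\end{equation}
where $\X\subset\R^d$ is convex and the cost $F$ is convex in $x$. A newsvendor who reads the weather forecast before ordering stock faces a problem of this kind.

Hannah, Powell and Blei \cite{HPB} approximate the objective in Equation (\ref{eq:problem}) by a weighted average of past cost functions, and call the method function-based optimization. The result they designate as their main theorem, Theorem 3.1 of \cite{HPB}, asserts that the resulting decisions converge almost surely to the optimum, provided that the optimum is unique and the averages converge at each fixed $x$. The difficulty is that the minimizer moves with the data. Convergence at fixed decisions does not directly rule out a narrow, moving dip in the approximate objective.

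We rule out such a dip without approximating the objective uniformly. Place a small simplex at the optimum. Every decision $y$ can be rounded to a lattice by adding a point $p$ of that simplex. If a convex function is low at $y$ and at the vertices of the simplex, it is also low at the midpoint $(y+p)/2$. As $y$ ranges over a sphere around the optimum, only finitely many midpoints occur. They all stay away from the optimum, so the true objective is high at each of them. Pointwise convergence on a finite set then settles the matter.

We contribute this proof, together with a correction to the statement. The printed theorem fails for certain decision sets that contain only part of their boundary. We prove it under a condition that excludes exactly the sets and optima admitting a counterexample. The separate gradient-based algorithm of \cite{HPB} is not considered here.

In Section \ref{sec:literature}, we describe the known proofs and what we borrow from them. In Section \ref{sec:function}, we state and prove the theorem. In Section \ref{sec:sets}, we show by example that the added condition is necessary and that uniform convergence can fail; the proof does not depend on that section. We close with a discussion in Section \ref{sec:discussion}.

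\section{Literature review}\label{sec:literature}

Statisticians and optimizers have both studied minimizers of random convex functions, mostly with different tools. We outline the two approaches and their reach.

In statistics, the standard proof has two parts \cite{AG,Hab,Nie,HP}. The first is the convexity lemma: on an \emph{open} convex set, pointwise convergence of finite convex functions is uniform on compact subsets \cite[Theorem 10.8]{Roc}. Its usual proof establishes local uniform bounds, derives a common Lipschitz constant and then passes to a finite net. The second part compares the value at the optimum with the values on a surrounding sphere \cite[Lemma 2]{HP}. This is the simplest earlier argument we know, and it is still the one used in recent accounts \cite[Theorem 1]{Bru}, \cite[Theorem 13.2.3]{Cui}. Constraints are allowed in \cite{Bru}, but the functions must be convex and convergent on an open set containing the constraint set. The theorem of \cite{HPB} assumes nothing outside $\X$.

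In optimization, the standard tool is epiconvergence \cite{KW,Rob,SDR}, which can handle the boundary of a closed decision set. One passes to the affine hull of $\X$, proves that the limit is lower semicontinuous and fixes a countable dense set. One then applies the characterization of epiconvergence for convex functions, verifies eventual level boundedness and applies the theorem on convergence of minimizers \cite[Theorems 7.17 and 7.33]{RW}. Most of the work lies inside those theorems.

For problems with a state variable, \cite{HPB} argues from equicontinuity to uniform convergence, and from there to the epiconvergence results of \cite{Rob}. Equicontinuity is inferred from boundedness and continuity, an inference that Section \ref{sec:uniform} shows to be invalid. Bertsimas and Kallus \cite{BK} prove related results with equicontinuity of the cost and closedness of the decision set as assumptions.

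The argument closest to ours is Pollard's direct proof of the convexity lemma \cite[Section 6]{Pol}. It bounds a convex function below at a point by writing a grid vertex as a convex combination of that point and neighboring vertices. Our inequality is a variant of this idea. Pollard's grid extends beyond the compact set under study, and its mesh is chosen by uniform continuity of the limit. We use one simplex for all points and move halfway toward it, so that we never leave $\X$ and need no continuity of the limit.

Our other ingredients are standard. We take the sphere comparison from \cite{HP}, and Fatou's lemma is the usual way to get lower semicontinuity of an expectation \cite[Chapter 7]{SDR}. Locating a convex minimum from finitely many values is familiar in derivative-free optimization \cite{NY}; on the line, three values suffice, as recalled in \cite{Pin}.

With these sources in place, we set up the theorem.

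\section{Function-based optimization on a convex decision set}\label{sec:function}

\subsection{Algorithm and notation}

Given a query state $s$, observations $(S_i,Z_{i+1})_{i=0}^{n-1}$ and weights $w_n(s,S_i)$ summing to one, the algorithm of \cite{HPB} computes
\begin{equation}\notag
\bar F_n(x|s)=\sum_{i=0}^{n-1}w_n(s,S_i)\,F(x,S_i,Z_{i+1}),
\qquad
x_n^*(s)\in\arg\min_{x\in\X}\bar F_n(x|s).
\end{equation}
We keep the standing conventions of \cite[Section 3.1]{HPB}. The expectations in Equation (\ref{eq:problem}) are finite, the minimizer $x_n^*(s)$ exists, and $\bar F_n(\cdot|s)$ is convex, as it is when convex observed costs receive nonnegative weights. Ties may be broken arbitrarily. We write $|\cdot|$ for the Euclidean norm and $\conv$ for the convex hull.

\subsection{Convergence analysis}

We first list the hypotheses. The first four are those of \cite{HPB}.

\medskip
{\bf (A3.1)} The decision set $\X\subset\R^d$ is convex, and the query states form a compact set $\mathcal S_D$.

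{\bf (A3.2)} For each $s\in\mathcal S_D$, the map $x\mapsto F(x,s,Z)$ is convex and continuous on $\X$ with probability one, given $S=s$.

{\bf (A3.3)} For each $s\in\mathcal S_D$ and $x\in\X$, we have $\bar F_n(x|s)\to F(x|s)$ almost surely.

{\bf (A3.4)} For each $s\in\mathcal S_D$, exactly one point $x^*(s)$ minimizes $F(\cdot|s)$ over $\X$.

{\bf (A3.5)} For each $s\in\mathcal S_D$ and each $y\ne x^*(s)$ in the closure of $\X$, the segment from $x^*(s)$ to $y$ contains a point of $\X$ other than $x^*(s)$.
\medskip

The null set in (A3.3) may depend on $x$ and $s$. Assumption (A3.5) is automatic when $\X$ is closed, since $y$ itself will do. It is also automatic when $\X$ is open or $x^*(s)$ is in its relative interior, since any point of the segment close enough to $x^*(s)$ will do. Proposition \ref{prop:sharp} gives a counterexample whenever it fails.

\begin{theorem}\label{thm:main}
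Under (A3.1)--(A3.5), for each $s\in\mathcal S_D$ the decisions $x_n^*(s)$ converge to $x^*(s)$ almost surely.
\end{theorem}

The proof consists of two applications of the following inequality.

\begin{proposition}[Rounding]\label{prop:round}
Let the convex set $\X$ contain $V=\{0,v_1,\dots,v_k\}$, where $k\ge1$ and $v_1,\dots,v_k$ is a basis of the linear span of $\X$. For each nonempty bounded $Y\subset\X$ there is a finite set $T\subset\frac12(Y+\conv V)\subset\X$ such that every convex $g:\X\to\R$ satisfies
\begin{equation}\label{eq:round}
g(y)\ \ge\ 2\min_T g-\max_V g\qquad\text{for all }y\in Y.
\end{equation}
\end{proposition}

\begin{proof}
Expand $y\in Y$ in the basis and round each coordinate up to a multiple of $1/k$. This adds a vector $p(y)$ whose $k$ coordinates lie in $[0,1/k)$, so $p(y)\in\conv V$. The rounded points $y+p(y)$ form a bounded subset of a lattice, so $T=\{\frac12(y+p(y)):y\in Y\}$ is finite. By convexity,
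\[
2\min_T g\ \le\ g(y)+g(p(y))\ \le\ g(y)+\max_V g.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $s$ and write $G=F(\cdot,s,Z)$, $f=F(\cdot|s)$ and $f_n=\bar F_n(\cdot|s)$. Expectations are taken given $S=s$. After a translation and the subtraction of a constant, $x^*(s)=0$ and $f(0)=0$. Since $f=\E G$ is convex,
\begin{equation}\label{eq:shrink}
0\le f(tx)\le tf(x)\qquad\text{for }x\in\X,\ 0\le t\le1.
\end{equation}
We may assume $\X\ne\{0\}$. Choose $V$ as in Proposition \ref{prop:round}, and let $\epsilon>0$ be small enough that $\X$ has a point of norm $3\epsilon$.

\medskip
{\bf Claim 1: $\delta=\inf\{f(x):x\in\X,\ |x|\ge\epsilon\}$ is positive.}
Otherwise $f(x_j)\to0$ for some $x_j\in\X$ with $|x_j|\ge\epsilon$. By Equation (\ref{eq:shrink}), shrinking the $x_j$ preserves $f(x_j)\to0$. Shrink them to norm $\epsilon$ and pass to a subsequence, so that $x_j\to y\ne0$. By (A3.5), after shrinking all of them by a common factor we also have $y\in\X$.

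Equation (\ref{eq:round}) with $Y=\{x_1,x_2,\dots\}$ bounds every $G(x_j)$ below by $2\min_TG-\max_VG$, which is integrable because $T$ and $V$ are finite. Hence (A3.2) and Fatou's lemma give
\[
f(y)=\E\Big[\lim_j G(x_j)\Big]\le\liminf_j f(x_j)=0,
\]
contradicting (A3.4).

\medskip
{\bf Claim 2: almost surely, $|x_n^*(s)|<3\epsilon$ for all large $n$.}
Using Equation (\ref{eq:shrink}), shrink the basis until $\max_Vf<\delta$. By the definition of $\delta$, the points of $V$, and hence those of $\conv V$, have norm less than $\epsilon$. Apply Proposition \ref{prop:round} to $Y=\{y\in\X:|y|=3\epsilon\}$. The points of the resulting set $T$ have norm at least $(3\epsilon-\epsilon)/2=\epsilon$, so $\min_Tf\ge\delta$. Since $T$ and $V$ are finite and not random, (A3.3) gives, almost surely,
\begin{equation}\label{eq:final}
\inf_Yf_n-f_n(0)\ \ge\ 2\min_Tf_n-\max_Vf_n-f_n(0)\ \longrightarrow\ 2\min_Tf-\max_Vf\ >\ \delta.
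\end{equation}
For all large $n$, the convex set $\{x\in\X:f_n(x)\le f_n(0)\}$ therefore contains $0$ and no point of norm $3\epsilon$. So it lies in the open ball of radius $3\epsilon$, and it contains $x_n^*(s)$.

\medskip
Applying Claim 2 along a sequence $\epsilon\downarrow0$ proves the theorem.
\end{proof}

It remains to explain the role of the boundary of $\X$.

\section{Decision sets and their boundaries}\label{sec:sets}

We give two examples with the same sampling scheme. The states are independent and uniform on $[0,1]$, the query set is $\mathcal S_D=\{0\}$, and all weight goes to the observed state nearest to $0$. The cost $F(x,u)$ in state $u$ does not depend on $Z$. Thus
\[
\bar F_n(x|0)=F(x,U_n),\qquad U_n=\min_{i<n}S_i.
\]
Almost surely $U_n>0$ and $U_n\to0$, so (A3.3) holds whenever $F(x,u)\to F(x,0)$ as $u\downarrow0$ for each $x\in\X$.

\subsection{Necessity of the segment condition}

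Let $\X$ be the open upper half-plane together with the origin. This set is convex, but the segment from $x^*=(0,0)$ to $y=(1,0)$ meets it only at $x^*$. Every such configuration yields a counterexample to the theorem as printed in \cite{HPB}.

\begin{proposition}\label{prop:sharp}
Let $\X$ be convex, let $x^*\in\X$, and let $y\ne x^*$ be a point of the closure of $\X$ with $[x^*,y]\cap\X=\{x^*\}$. Then some problem on $\X$ satisfies (A3.1)--(A3.4) with $x^*(0)=x^*$, while $x_n^*(0)\to y$ almost surely.
\end{proposition}

\begin{proof}
Choose $y_m\in\X$ with $y_m\to y$. Put $y(u)=y_{\lceil1/u\rceil}$ for $u>0$ and $y(0)=y$, and set
\[
F(x,u)=\operatorname{dist}\big(x,[x^*,y(u)]\big)+u\,|x-y(u)|.
\]
This cost is nonnegative, convex and continuous in $x$. Assumption (A3.3) holds because
\[
|F(x,u)-F(x,0)|\le|y(u)-y|+u\,|x-y(u)|\to0\qquad\text{as }u\downarrow0.
\]
The only zero of $F(\cdot,0)$ in $\X$ is $x^*$, which gives (A3.4). For $u>0$, the only zero of $F(\cdot,u)$ is $y(u)\in\X$. Hence $x_n^*(0)=y(U_n)\to y$.
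\end{proof}

For a given decision set and optimum, then, (A3.1)--(A3.4) imply convergence if and only if (A3.5) holds.

\subsection{Failure of uniform convergence}\label{sec:uniform}

Let $\X$ be the closed unit disc and let $e_u=(\cos u,\sin u)$. Set $F(x,0)=|x-e_0|^2$ and
\[
F(x,u)=|x-e_0|^2+\frac{\max\{0,\langle x,e_u\rangle-\cos u\}}{1-\cos u},\qquad 0<u\le1.
\]
These costs are convex and continuous in $x$, with values in $[0,5]$. The second term vanishes at $x=e_0$. At any other $x\in\X$ it vanishes for small $u$, because $\langle x,e_u\rangle-\cos u\to\langle x,e_0\rangle-1<0$. So (A3.1)--(A3.5) hold, with $x^*(0)=e_0$.

However, $\bar F_n(\cdot|0)-F(\cdot|0)$ equals $1$ at the points $e_{U_n}$, which tend to $e_0$. Convergence is not uniform on any neighborhood of the optimum in $\X$. The uniform convergence asserted in the proof in \cite{HPB} thus fails even on a compact decision set, and citing the convexity lemma cannot restore it.

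\section{Discussion}\label{sec:discussion}

We proved the convergence of function-based optimization from a single rounding inequality. Applied to the random cost, it supplies the integrable lower bound needed for Fatou's lemma. Applied to the weighted average, it confines the minimizers. The argument needs no Lipschitz estimates, subgradients, dense sets or epiconvergence, nor even the continuity of convex functions on open sets. Boundary optima, unbounded sets and sets with empty interior require no separate treatment.

The proof also shows how little is asked of the weights. Take $\epsilon$, $\delta$, $T$ and $V$ from Claim 2. If $|f_n-f|<\delta/4$ on $T\cup V$, the left side of Equation (\ref{eq:final}) is positive. For measurable $x_n^*(s)$ and every $n$, it follows that
\[
\p\big\{|x_n^*(s)-x^*(s)|\ge3\epsilon\big\}\ \le\ \sum_{x\in T\cup V}\p\big\{|\bar F_n(x|s)-F(x|s)|\ge\delta/4\big\}.
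\]
In particular, weights that satisfy (A3.3) only in probability give decisions that converge in probability. The set $T$ may be very large in high dimensions, so this bound is not meant as a practical estimate of sample size.

\end{document}
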